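# Dominance Among Embedded Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An embedded Bayesian network classifier, or EBNC, models $p(y|\mathbf{x})$ by conditioning a Bayesian network for a class $Y$ and inputs $\mathbf{X}$. We ask when one network structure *dominates* another, in the sense that its EBNC fits every data set at least as well. The answer differs from the usual inclusion order for Bayesian networks: a collider can dominate a chain. We show that two structures dominate each other exactly when their canonical forms are Markov equivalent. Our main result is a d-separation criterion, checkable in polynomial time, that is necessary and sufficient for dominance to hold for all numbers of states. In contrast, for each fixed number of classes, deciding dominance is NP-hard, even for augmented naive-Bayes structures with binary inputs and bounded in-degree. The reason is that an observed input can be made to act as a hidden variable.

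## 1 Introduction

Heckerman and Meek (1997) introduced EBNCs, showed that they are special cases of softmax polynomial regression, and proposed choosing among them by a penalized conditional likelihood. A search of this kind raises two basic questions. Which structures define the same model? Which structures can never fit the data better than a given one?

For joint distributions, both questions have graphical answers. Verma and Pearl (1990) characterized equivalence. Chickering (2002) proved the characterization of inclusion conjectured by Meek (1997; see also Kočka et al., 2001).

For classifiers, the known results are partial. Acid et al. (2005) and Mihaljević et al. (2018) reduce the search space by deleting arcs that do not affect $p(y|\mathbf{x})$ and by identifying Markov-equivalent structures. Roos et al. (2005) show that, when a canonical version of the structure is perfect (the parents of each node are pairwise adjacent), the classifier is a logistic regression. Two such structures can be compared by comparing their regression terms. For general structures, Varando et al. (2018) obtain necessary conditions on the log odds from the moral graph. We know of no earlier necessary and sufficient condition for comparing two arbitrary classifier structures.

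In Section 2, we define dominance. In Section 3, we describe the distributions that an EBNC can approximate. In Section 4, we characterize equivalence. In Section 5, we prove the graphical criterion for dominance, and determine which softmax regressions a given EBNC can approximate. In Section 6, we prove the hardness result.

These results concern what a model can fit when it is trained by conditional likelihood. They do not compare classifiers whose parameters are estimated from the joint likelihood.

We use the following notation. The class $Y$ has states $y^1,\ldots,y^r$, and input $X_i$, $i=1,\ldots,n$, has states $0,\ldots,r_i-1$. We call $r,r_1,\ldots,r_n$ the *cardinalities*, assume that each is at least two, and put $q=\prod_i r_i$. A *structure* is a directed acyclic graph on $Y$ and $\mathbf{X}$. A *table* is a conditional distribution for one variable given others, and $I(\cdot)$ is the indicator function. We write $\mathcal{E}(G)$ for the set of distributions $p(y|\mathbf{x})$ obtained from structure $G$ with positive tables, and $\overline{\mathcal{E}}(G)$ for its closure among positive conditional distributions.

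## 2 Dominance

Consider two structures in which $Y$ is a parent of every input and the remaining arcs are

$$G:\ X_1\to X_3\to X_2 \qquad\qquad H:\ X_1\to X_3\leftarrow X_2 \tag{1}$$

Neither joint model contains the other. Nonetheless, let $p$ factor according to $G$, and write

$$p(y,\mathbf{x})=p(y,x_1,x_2,0)\cdot\frac{p(y,x_1,x_2,x_3)}{p(y,x_1,x_2,0)}$$

The first factor is proportional to a distribution in which $X_1$ and $X_2$ are independent given $Y$. Multiply the second factor by $\epsilon$ whenever $x_3\neq0$. This does not change $p(y|\mathbf{x})$, and the sum of the second factor over $x_3$ now tends to one as $\epsilon\to0$. Thus, networks with structure $H$ approximate $p(y|\mathbf{x})$ arbitrarily well.

**Definition** *For given cardinalities, $H$ dominates $G$ if $\mathcal{E}(G)\subseteq\overline{\mathcal{E}}(H)$.*

Equivalently, the supremum of the conditional likelihood under $H$ is at least that under $G$ for every complete data set. One direction follows from continuity. For the other, take $p\in\mathcal{E}(G)$ and data sets that have equally many cases for each $\mathbf{x}$ and whose empirical conditional distributions converge to $p$. The Kullback–Leibler divergence from these distributions to $\mathcal{E}(G)$ tends to zero. Hence so does the divergence to $\mathcal{E}(H)$, and $p\in\overline{\mathcal{E}}(H)$.

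We call a structure *canonical* if every arc points to a child of $Y$. To obtain the canonical form of a structure, delete all other arcs, make the former parents of $Y$ children of $Y$, and join these former parents pairwise in some order. This variant of the reductions of Acid et al. (2005) and Roos et al. (2005) does not change the EBNC. Both before and after it, $p(y|\mathbf{x})$ is proportional to an arbitrary table for $Y$ given its original parents, times the tables of its original children.

From now on, all structures are canonical. We call the children of $Y$ *active* and the other inputs *passive*. Passive inputs have no parents, and we take their distributions to be uniform. A structure in which all inputs are active is known as an augmented naive-Bayes structure.

## 3 Limits of an EBNC

Number the inputs consistently with $H$, with the passive inputs $X_1,\ldots,X_w$ first. Let $\mathbf{Pa}_j$ be the parents of $X_j$ in $H$ other than $Y$. We call $(i,j)$ a *missing pair* if $i<j$, $j>w$, and $X_i\notin\mathbf{Pa}_j$.

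A *baseline* $\theta$ for $H$ consists of tables $\theta_j(x_j|\mathbf{pa}_j)$, $j>w$, in which zeros are allowed. A function $L(\mathbf{x})$ is *admissible* for $\theta$ if

$$L(\mathbf{x})=c\prod_{j>w}t_j(x_j,\mathbf{pa}_j),\qquad \sum_{x_j}\theta_j(x_j|\mathbf{pa}_j)\,t_j(x_j,\mathbf{pa}_j)=1 \tag{2}$$

for some $c>0$ and positive functions $t_j$. For any $L$ and $w\le j\le n$, define the partial average

$$L^{(j)}(x_1,\ldots,x_j)=\sum_{x_{j+1},\ldots,x_n}L(\mathbf{x})\prod_{l>j}\theta_l(x_l|\mathbf{pa}_l)$$

**Lemma 1** *A positive function $L$ is admissible for $\theta$ if and only if*

*(A1) $L^{(w)}$ is constant, and*

*(A2) for each missing pair $(i,j)$, the matrix $L^{(j)}$ indexed by $(x_i,x_j)$ has rank at most one for all values of the other arguments.*

**Proof:** Equation 2 gives $L^{(j)}=c\prod_{w<l\le j}t_l$. Only $t_j$ involves $x_j$, and $t_j$ does not involve $x_i$, so both conditions hold.

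Conversely, (A2) implies that the ratio of the values of $L^{(j)}$ at two states of $X_j$ depends only on $\mathbf{pa}_j$. Hence $t_j=L^{(j)}/L^{(j-1)}$ depends only on $(x_j,\mathbf{pa}_j)$. It has mean one, and the product of the $t_j$ is $L/L^{(w)}$. □

Note that (A1) and (A2) are polynomial equations in $\theta$ and $L$.

**Lemma 2** *If $p\in\overline{\mathcal{E}}(H)$, then the odds $p(y^k|\mathbf{x})/p(y^1|\mathbf{x})$ are admissible for a common baseline, which can be taken positive if $p\in\mathcal{E}(H)$. Conversely, if $L_1,\ldots,L_r$ are admissible for a common baseline, then $p(y^k|\mathbf{x})=L_k(\mathbf{x})/\sum_lL_l(\mathbf{x})$ belongs to $\overline{\mathcal{E}}(H)$.*

**Proof:** For $p\in\mathcal{E}(H)$, use the tables of class $y^1$ as the baseline. The claim for $\overline{\mathcal{E}}(H)$ follows from Lemma 1 and the compactness of the set of baselines.

For the converse, let $c_k$ and $t_{jk}$ be the factors of $L_k$, and take positive baselines $\theta^\epsilon\to\theta$. Give class $y^k$ a probability proportional to $c_k$ and the tables $\theta_j^\epsilon t_{jk}/n^\epsilon_{jk}$, where $n^\epsilon_{jk}=\sum_{x_j}\theta^\epsilon_jt_{jk}\to1$. The posterior of $y^k$ is proportional to $L_k/\prod_jn^\epsilon_{jk}$, and so converges to $p$. □

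A single admissible function has a simple description. Call a term $f_j(x_j,\mathbf{pa}_j)$ *balanced* if $\min_{x_j}f_j\le0\le\max_{x_j}f_j$ for every $\mathbf{pa}_j$. This holds exactly when $e^{f_j}$ has mean one under some table $\theta_j$. Thus, $e^\lambda$ is admissible for some baseline if and only if $\lambda$ belongs to

$$\Lambda(H)=\Big\{c+\sum_{j>w}f_j:\ c\text{ is constant and each }f_j\text{ is balanced}\Big\}$$

**Lemma 3** *(a) If $H$ dominates $G$, then $\Lambda(G)\subseteq\Lambda(H)$. (b) Suppose that $\lambda=c+\sum_jf_j$ has balanced terms and depends only on the inputs in $\mathbf{A}$. Then $f_j=0$ unless $X_j$ is in $\mathbf{A}$ or is an ancestor of a member of $\mathbf{A}$.*

**Proof:** (a) Let $\lambda\in\Lambda(G)$. By Lemma 2, the distribution with $L_2=e^\lambda$ and all other $L_k=1$ lies in $\overline{\mathcal{E}}(G)\subseteq\overline{\mathcal{E}}(H)$. By the same lemma, $\lambda\in\Lambda(H)$.

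(b) Take the last $j$ that violates the claim. The terms of the children of $X_j$ vanish, so $f_j$ is the only term that can depend on $x_j$. Because $\lambda$ does not depend on $x_j$, neither does $f_j$. A balanced term with this property is zero, a contradiction. □

## 4 Equivalent EBNCs

In Example 1, $H$ has a three-way interaction among the inputs and $G$ does not. To record such interactions, let $\mathcal{S}(H)$ be the collection of sets $\mathbf{A}$ such that $X_j\in\mathbf{A}\subseteq\{X_j\}\cup\mathbf{Pa}_j$ for some active $X_j$. This collection is a version of the characteristic imset of Studený et al. (2010).

**Lemma 4** *Let $\mathbf{A}$ be a nonempty set of inputs and $\lambda_{\mathbf{A}}=\prod_{X_i\in\mathbf{A}}I(x_i\ne0)$. Then $\lambda_{\mathbf{A}}\in\Lambda(H)$ if and only if $\mathbf{A}\in\mathcal{S}(H)$. Consequently, if $H$ dominates $G$, then $\mathcal{S}(G)\subseteq\mathcal{S}(H)$.*

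**Proof:** If $X_j\in\mathbf{A}\subseteq\{X_j\}\cup\mathbf{Pa}_j$, then $\lambda_{\mathbf{A}}$ is itself a balanced term for $X_j$.

Conversely, let $\lambda_{\mathbf{A}}=c+\sum_jf_j$. The mixed difference of $\lambda_{\mathbf{A}}$ in all the variables of $\mathbf{A}$ is nonzero, so some nonzero $f_j$ has $\mathbf{A}\subseteq\{X_j\}\cup\mathbf{Pa}_j$. If $X_j\notin\mathbf{A}$, then $X_j$ is a child of every member of $\mathbf{A}$ and, by Lemma 3b, an ancestor of one. This contradicts acyclicity. The last claim follows from Lemma 3a. □

**Theorem 1** *For any cardinalities, the following are equivalent: (a) $\mathcal{E}(G)=\mathcal{E}(H)$; (b) $G$ and $H$ dominate each other; (c) the canonical structures $G$ and $H$ are Markov equivalent.*

**Proof:** Only the implication from (b) to (c) needs proof. By Lemma 4, $\mathcal{S}(G)=\mathcal{S}(H)$. The singletons and pairs in this collection determine the skeleton. For nonadjacent $X_a$ and $X_b$, the triple $\{X_a,X_b,X_c\}$ is in the collection exactly when $X_a\to X_c\leftarrow X_b$. The v-structure $Y\to X_c\leftarrow X_a$ is present exactly when $X_a$ is passive and adjacent to $X_c$. Thus, the structures have the same skeleton and v-structures, and are Markov equivalent (Verma and Pearl, 1990). □

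## 5 A Graphical Criterion for Dominance

In Example 1, we removed the dependence between $X_1$ and $X_2$ by holding $X_3$ nearly constant. This device is not always available. If a node has two parents in $G$ that are not adjacent in $H$, then holding it constant creates a dependence that $H$ cannot express. Holding one of its descendants constant has the same effect.

Call an input *exposed* if two of its parents in $G$, one of which may be $Y$, are nonadjacent in $H$. Let $\mathbf{U}$ consist of the exposed inputs and their descendants in $G$, and let $\mathbf{K}$ be the remaining inputs. The set $\{Y\}\cup\mathbf{K}$ contains all of its parents in $G$, and all inputs that are passive in $G$. For a missing pair $(i,j)$ of $H$, put

$$\mathbf{Z}_{ij}=\big(\{Y,X_1,\ldots,X_j\}\cup\mathbf{K}\big)\setminus\{X_i,X_j\} \tag{3}$$

**Theorem 2** *The following are equivalent.*

*(a) $H$ dominates $G$ for all cardinalities.*

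*(b) Every input that is active in $G$ is active in $H$ and, for every missing pair $(i,j)$ of $H$, the set $\mathbf{Z}_{ij}$ d-separates $X_i$ from $X_j$ in $G$.*

*If $G$ and $H$ have the same active inputs, then these conditions are also equivalent to*

*(c) $H$ dominates $G$ for some cardinalities with $r>q$.*

Condition (b) requires $O(n^2)$ d-separation tests. Without $\mathbf{K}$ in Equation 3, it is the usual test for inclusion of the joint models. In Example 1, no input is exposed, so $\mathbf{Z}_{12}=\{Y,X_3\}$ and the criterion holds. If we give the three inputs a common passive parent in both structures, then all three are exposed and the criterion fails.

Necessity is the harder direction, because a baseline may hold an input constant in some contexts and copy or randomize it in others. We first show that, with enough classes, one baseline must serve for every choice of tables in $G$. A *test function* is a product

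$$L(\mathbf{x})=\prod_{X_l\text{ active in }G}p_l(x_l|\mathbf{pa}^G_l)$$

of tables, where $\mathbf{Pa}^G_l$ denotes the parents of $X_l$ in $G$ other than $Y$. We call it positive if its tables are positive.

**Lemma 5** *If $H$ dominates $G$ and $r>q$, then all positive test functions are admissible for a single baseline of $H$. If also $\mathcal{E}(G)\subseteq\mathcal{E}(H)$, then this baseline can be taken positive.*

**Proof:** We use Kronecker's argument for bounding the number of equations that define a variety. Allow baselines to have complex entries, keeping the constraint that each row sums to one. They then form an affine space of dimension at most $q-1$. Let $V(L)$ be the set on which $L$ satisfies (A1) and (A2), and let $V$ be the intersection of these sets over all positive test functions.

Suppose that $L_1,\ldots,L_s$ have been chosen, and put $V_s=\bigcap_{k\le s}V(L_k)$, with $V_0$ the whole space. On each irreducible component of $V_s$ that is not contained in $V$, pick a point outside $V$. For each picked point, the tables for which it lies in $V(L)$ form a proper algebraic subset of the positive tables. Finitely many such subsets cannot cover the positive tables, so we can choose $L_{s+1}$ with no picked point in $V(L_{s+1})$. This lowers the largest dimension of a component not contained in $V$. Hence $V_q=V$.

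Now take a network with structure $G$ that has uniform tables for $y^1$ and the tables of $L_1,\ldots,L_q$ for $q$ other classes. The odds of these classes are constant multiples of $L_1,\ldots,L_q$. Lemma 2 gives the required baseline in $V_q$. □

**Proof of Theorem 2:** Assume (b). For $j>w$, let $\theta_j$ be a point mass at $0$ if $X_j\in\mathbf{K}$, and uniform if $X_j\in\mathbf{U}$. Let $p$ be a positive network with structure $G$, and put $L_k(\mathbf{x})=p(y^k,\mathbf{x})$. Up to a constant,

$$L_k^{(j)}=p\big(y^k,\ x_1,\ldots,x_j,\ X_l=0\text{ for all }X_l\in\mathbf{K}\text{ with }l>j\big)$$

The d-separations give (A2). The inputs $X_1,\ldots,X_w$ are passive in $G$, and so lie in $\mathbf{K}$. Thus, $L_k^{(w)}$ is proportional to the product of the tables of $\{Y\}\cup\mathbf{K}$. None of these tables depends on $x_1,\ldots,x_w$, because a child of one of these inputs is exposed. Hence (A1) holds, and Lemmas 1 and 2 give (a). Clearly, (a) implies (c).

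For the converse, assume either (a), or (c) with equal sets of active inputs. Under (a), give the inputs in $\mathbf{K}$ two states, give those in $\mathbf{U}$ a large number $N$ of states, and take $r=q+1$. In both cases, Lemma 4 shows that inputs active in $G$ are active in $H$. Fix the baseline $\theta$ of Lemma 5, and define the distribution

$$P(\mathbf{x})=I(x_1=\cdots=x_w=0)\prod_{l>w}\theta_l(x_l|\mathbf{pa}_l)$$

We proceed in four steps.

*Step 1: The expectation of a test function under $P$ does not depend on the table of any exposed input.*

By continuity, it suffices to consider positive test functions $L$ and $L'$ that differ in one row of this table. We show that $L^{(w)}=L'^{(w)}$.

Suppose that the input has a parent $X_a$ in $G$ with $a\le w$. Then $L^{(w)}$ and $L'^{(w)}$ agree except at one value of $x_a$. By (A1), they agree everywhere.

Otherwise, it has parents $X_a$ and $X_b$ in $G$ such that $(a,b)$ is a missing pair. With the other arguments fixed, $L^{(b)}$ and $L'^{(b)}$ are positive rank-one matrices in $(x_a,x_b)$ that differ in at most one entry. Such matrices are equal, and so $L^{(w)}=L'^{(w)}$.

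*Step 2: After relabeling states, $P(\mathbf{x})>0$ whenever the inputs in $\mathbf{K}$ are $0$ and those in $\mathbf{U}$ are $0$ or $1$.*

Let $Q$ be the marginal of $P$ on the inputs active in $G$. Take a directed path in $G$, possibly of length zero, that starts at an exposed input. Let $\xi$ and $\xi'$ be configurations of the inputs active in $G$ that differ at every node of the path and nowhere else. We build a test function from deterministic tables:

- A node off the path takes its value in $\xi$.
- A node on the path, other than the first, takes its value in $\xi$ if its predecessor does, and its value in $\xi'$ otherwise.

Depending on the constant assigned to the first node, this test function is the indicator of $\xi$ or of $\xi'$. By Step 1, $Q(\xi)=Q(\xi')$.

Applying this identity to a path, and to the same path without its last node, shows that changing the last node alone does not change $Q$. Hence $Q$ does not depend on the values of $\mathbf{U}$.

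Fix values with positive probability for the members of $\mathbf{K}$ that are active in $G$, and set $x_1=\cdots=x_w=0$. Each configuration of $\mathbf{U}$ can then be completed to a point with $P>0$, by choosing values for the inputs that are passive in $G$ but active in $H$. If there are no such inputs, the claim follows.

Otherwise we are in case (a). Color each configuration of $\mathbf{U}$ by one such completion, using at most $2^n$ colors. The product Ramsey theorem (Graham et al., 1990) says that, for a fixed dimension $m$ and number of colors and for large $N$, every coloring of $\{0,\ldots,N-1\}^m$ is constant on some product of $m$ two-element sets. Relabeling gives the claim.

*Step 3: A rank condition with fixed weights.*

Fix a missing pair $(i,j)$. Let $\mathbf{x}^{st}$ be the configuration of $X_1,\ldots,X_j$ with $x_i=s$, $x_j=t$, and all other values $0$. For $\mathbf{z}=(x_{j+1},\ldots,x_n)$, let $\mu(\mathbf{z})$ be $\prod_{l>j}\theta_l$ evaluated at $(\mathbf{x}^{00},\mathbf{z})$. We claim that, for every test function $L$, the matrix

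$$R(s,t)=\sum_{\mathbf{z}}\mu(\mathbf{z})\,L(\mathbf{x}^{st},\mathbf{z}) \tag{4}$$

has rank at most one. The difference from (A2) is that the weights no longer depend on $s$ and $t$.

By continuity, we may assume that $L$ is positive. Given $s$, $t$, and $\mathbf{x}$, obtain $\tilde{\mathbf{x}}$ from $\mathbf{x}$ by putting $\tilde x_i=sI(x_i=0)$ and $\tilde x_j=tI(x_j=0)$. Let $L_{st}(\mathbf{x})$ be the product of the tables of $L$ evaluated at $\tilde{\mathbf{x}}$, omitting the table of $X_i$ when $x_i\ne0$ and the table of $X_j$ when $x_j\ne0$.

The factors for nodes other than $X_i$ and $X_j$ are still tables. For $X_i$, if it is active in $G$, consider the table that gives probability $\epsilon\,p_i(s|\widetilde{\mathbf{pa}}^G_i)$ to state $0$ and divides the remainder equally among the other states. Multiplied by $1/\epsilon$ at $x_i=0$ and by $r_i-1$ elsewhere, it converges to the factor for $X_i$ as $\epsilon\to0$. The same holds for $X_j$. Scaling rows or columns and taking limits preserve rank at most one. Hence $L_{st}$ satisfies (A2) for the pair $(i,j)$.

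Consider the positive matrix $L_{st}^{(j)}$ with its other arguments equal to $0$. Its $(0,0)$ entry is $R(s,t)$. Its $(0,1)$ entry does not depend on $t$, its $(1,0)$ entry does not depend on $s$, and its $(1,1)$ entry depends on neither. Because this minor vanishes, $R(s,t)$ is a function of $s$ times a function of $t$.

*Step 4: A d-connecting path gives $R$ rank at least two.*

We adapt the parity construction of Geiger and Pearl (1990). Suppose that a path $\pi$ d-connects $X_i$ and $X_j$ in $G$ given $\mathbf{Z}_{ij}$. Give each collider a *tail*: a directed path from the collider that meets $\mathbf{Z}_{ij}$ in its last node only. Choose $\pi$ and the tails with minimum total length.

No tail returns to $\pi$. Otherwise, we could reroute $\pi$ along the tail up to its first return, keeping the remainder as a tail if one is needed. Similarly, no two tails meet, or we could reroute $\pi$ along both to a first common node. Either change gives a d-connecting path with smaller total length. Thus, $\pi$ and its tails form a tree $T$. It avoids $Y$, which is in $\mathbf{Z}_{ij}$ and has no parents.

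Every node of $T$ other than $X_i$ and $X_j$ lies in $\mathbf{U}$. An interior non-collider of $\pi$ is outside $\mathbf{Z}_{ij}$, and hence outside $\mathbf{K}$. If a collider were in $\mathbf{K}$, its two neighbors on $\pi$ would be in $\mathbf{K}$ as well. They would therefore be $X_i$ and $X_j$, and the collider would be exposed, a contradiction. The remaining nodes descend from colliders. It follows that each tail ends at an input whose value in $\mathbf{x}^{st}$ is fixed at $0$.

Define a test function by giving the inputs active in $G$ the following tables:

- A node with parents in $T$ equals their sum modulo two.
- Any other node of $T$ is uniform on $\{0,1\}$.
- A node outside $T$ equals $0$.

Let $s,t\in\{0,1\}$. If $L(\mathbf{x}^{st},\mathbf{z})>0$, then every collider is $0$, because its tail copies it. So all other nodes of $\pi$ have the same value, and $s=t$.

If $s=t$, let $\mathbf{z}$ give the value $s$ to the interior non-colliders of $\pi$, all of which come after $X_j$, and the value $0$ to everything else. Then $L(\mathbf{x}^{ss},\mathbf{z})>0$, and $\mu(\mathbf{z})>0$ by Step 2.

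Thus, $R$ has a diagonal $2\times2$ submatrix with a positive diagonal. This contradicts Step 3 and proves (b). □

The same argument shows that the set $\mathbf{K}$ enters the criterion only because limits are allowed.

**Corollary 1** *We have $\mathcal{E}(G)\subseteq\mathcal{E}(H)$ for all cardinalities if and only if every positive joint distribution that factors according to $G$ also factors according to $H$.*

**Proof:** Sufficiency is immediate. For necessity, take binary inputs and $r=q+1$. Lemma 5 gives a positive baseline, so $\mu>0$ everywhere. Steps 3 and 4 then apply with $\mathbf{K}$ deleted from Equation 3, and without the need to place $T$ in $\mathbf{U}$. For a positive distribution, the resulting d-separations imply that the distribution of $X_j$, $j>w$, given its predecessors depends only on $Y$ and $\mathbf{Pa}_j$. By Lemma 4, the variables $Y,X_1,\ldots,X_w$ have no parents in $G$, and so are independent. □

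We can also give a converse to the observation of Heckerman and Meek that an EBNC lies within a softmax regression. For a collection $\Delta$ of sets of inputs, consider the regression with log odds $\lambda_k=\beta_k+\sum_{\mathbf{A}\in\Delta}\beta_{k\mathbf{A}}(\mathbf{a})$, where the constants $\beta_k$ and functions $\beta_{k\mathbf{A}}$ are arbitrary.

**Corollary 2** *For any cardinalities, this regression is contained in $\overline{\mathcal{E}}(H)$ if and only if each set in $\Delta$ consists of inputs that are active and pairwise adjacent in $H$.*

**Proof:** For necessity, apply Lemmas 2 and 4 to singletons and pairs. For sufficiency, let every $\theta_j$ be a point mass at $0$. No term involves a passive input or both members of a missing pair, so each $e^{\lambda_k}$ satisfies (A1) and (A2). □

The directions of the arcs play no role here. Consequently, the smallest possible bound on the number of input parents in $H$ is the degeneracy of the interaction graph of the regression. If $H$ must be perfect, as in the theorem of Roos et al. (2005), the smallest bound is its treewidth. For pairwise interactions on an $m\times m$ grid, $m\ge2$, these numbers are $2$ and $m$.

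## 6 A Fixed Number of Classes

The criterion of Theorem 2 is sufficient for any number of classes, but our proof of necessity used many classes. In this section, we show that they are needed.

Let $M$ have more than $r$ states, and let $\varphi(m|y)$ be a positive table. The vectors $\varphi(m|\cdot)$ are linearly dependent, so $\sum_m\alpha(m)\varphi(m|y)=0$ for all $y$ and some $\alpha\ne0$. As in the proof of Radon's theorem, put $\sigma(m)=I(\alpha(m)>0)$, and let $\omega$ be the distribution proportional to $|\alpha|$. Then, for some function $\kappa$,

$$\sum_{m:\,\sigma(m)=b}\omega(m)\,\varphi(m|y)=\kappa(y)>0\qquad\text{for both }b=0,1 \tag{5}$$

After reweighting by $\omega$, the bit $\sigma(M)$ carries no information about the class. It can therefore stand in for another input.

For example, let $A,B,V,V'$ be binary, let $M$ have $r+1$ states, and let $A$ be the only passive input. Let the arcs among the inputs be

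$$G:\ A\to B,\ \ V\leftarrow B\to V' \qquad\qquad H:\ A\to M,\ \ V\leftarrow M\to V',\ \ \{A,M,V,V'\}\to B$$

The input $B$ is exposed, and the criterion fails for the pair $(V,V')$. Nonetheless, take the baseline that draws $M$ from $\omega$, draws $V$ and $V'$ uniformly, and sets $B=\sigma(M)$. For each $y$, a joint distribution from $G$ is a constant times

$$\big[\varphi(m|y)\,p(B=\sigma(m)|a,y)\big]\cdot p(v|B=\sigma(m),y)\cdot p(v'|B=\sigma(m),y)\cdot\frac{p(y,\mathbf{x})}{p(y,\mathbf{x})|_{b=\sigma(m)}}$$

Each factor has a constant mean, the first by Equation 5. By Lemma 2, $H$ dominates $G$. In effect, $M$ serves as a hidden common cause of $V$ and $V'$.

Here $q=16(r+1)$, so the bound $r>q$ in Theorem 2c is optimal up to a constant factor. If instead $M$ is binary and isolated in $G$, then $\varphi$ is uniform and the construction works for every $r$. So the hypothesis on active inputs cannot be dropped either.

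In larger structures, choosing the stand-ins becomes a hard combinatorial problem.

**Theorem 3** *For every fixed $r\ge2$, deciding whether $H$ dominates $G$ is NP-hard. This holds even if all inputs are binary and active in both structures, and the in-degrees are bounded by a constant depending only on $r$.*

**Proof:** We reduce from 3-colorability of graphs with maximum degree four, which is NP-complete (Garey et al., 1976). Let $\Gamma$ be such a graph on vertices $1,\ldots,N$. Write $l'\prec l$ if $l'$ is a neighbor of $l$ and $l'<l$.

There is one global input $S$. To each vertex $l$ belong inputs $A_l,A'_l,V_l,V'_l,B_l$, a block $\mathbf{D}_l$ of three inputs, and blocks $\mathbf{M}_{l1},\mathbf{M}_{l2},\mathbf{M}_{l3}$ of $\lceil\log_2(r+1)\rceil$ inputs each. We call $S$, $A_l$, $A_l'$, and the members of $\mathbf{D}_l$ *switches*. The parents other than $Y$ are listed below. We order the inputs by row, and by $l$ within each row.

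| Input | Parents in $G$ | Parents in $H$ |
|---|---|---|
| switch | none | none |
| member of $\mathbf{M}_{lc}$ | none | $S$, $\mathbf{D}_l$, earlier members of $\mathbf{M}_{lc}$, all $\mathbf{M}_{l'c'}$ with $l'\prec l$ and $c'\ne c$ |
| $V_l$ | $S,A_l,B_l$ | $S,A_l,\mathbf{M}_{l1},\mathbf{M}_{l2},\mathbf{M}_{l3}$ |
| $V'_l$ | $S,A'_l,B_l$ | $S,A'_l,\mathbf{M}_{l1},\mathbf{M}_{l2},\mathbf{M}_{l3}$ |
| $B_l$ | $S$, $\mathbf{D}_l$, all $B_{l'}$ with $l'\prec l$ | $S$, all earlier inputs belonging to vertices within distance two of $l$ |

The in-degrees are bounded as claimed. We show that $H$ dominates $G$ if and only if $\Gamma$ is 3-colorable.

*From a coloring to dominance.* Let $c(\cdot)$ be a proper coloring, and let $p$ be a positive network with structure $G$. Apply Equation 5 to the distribution $\varphi_l$ of the block $\mathbf{M}_{l,c(l)}$ given $Y$, obtaining $\omega_l$ and $\sigma_l$. Take the baseline that draws this block from $\omega_l$, sets $B_l=\sigma_l$, and is uniform elsewhere.

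Fix $y$. Let $L^{[l]}$ be $p(y,\mathbf{x})$ with $\sigma_{l'}$ substituted for $b_{l'}$ for all $l'>l$. The ratio $L^{[l]}/L^{[l-1]}$ involves only the tables of $B_l$ and its children in $G$, so it depends only on $B_l$ and its parents in $H$. It equals one when $b_l=\sigma_l$, and therefore has mean one.

What remains is $L^{[0]}$, which is a constant times one factor for each switch, each block $\mathbf{M}_{lc}$, and each $V_l$ and $V'_l$. The factor for $\mathbf{M}_{l,c(l)}$ is

$$\varphi_l(\mathbf{m}_{l,c(l)}|y)\ p\big(B_l=\sigma_l\ \big|\ y,\ s,\ \mathbf{d}_l,\ B_{l'}=\sigma_{l'}\text{ for }l'\prec l\big)$$

Because the coloring is proper, this factor involves only the block and its parents in $H$. By Equation 5, its mean is constant. The other factors are tables, and have constant means under the uniform baseline. The members of a block are pairwise adjacent and share their outside parents, so successive partial averages split a block factor into factors as in Equation 2. Thus, $p(y,\cdot)$ is admissible for every $y$, and Lemma 2 applies.

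*From dominance to a coloring.* Define $F_l(\mathbf{d}_l,\mathbf{b})$ to be zero for $\mathbf{d}_l=0$. As $\mathbf{d}_l$ ranges over its seven other values, let $F_l$ run, with repetitions, through the functions $b_l$, $1-b_l$, and $b_lb_{l'}$ for $l'\prec l$. Put

$$\lambda=s\sum_l\Big(F_l(\mathbf{d}_l,\mathbf{b})+a_lI(v_l\ne b_l)+a'_lI(v'_l\ne b_l)\Big)$$

The three terms are balanced for $B_l$, $V_l$, and $V'_l$, respectively. So $\lambda\in\Lambda(G)$, and $\lambda\in\Lambda(H)$ by Lemma 3a.

In a decomposition of $\lambda$ for $H$, let $e$ be the sum of the constant and the terms for the switches. Let $g$ be the sum of the terms for the blocks $\mathbf{M}_{lc}$, and let $h_l$ and $h'_l$ be the terms for $V_l$ and $V'_l$. In any sum of balanced terms, we can choose the values of the corresponding nodes in order so that all terms are nonnegative, or so that all are nonpositive. Applying this observation to the terms for the $B_l$, we obtain

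$$\min_{\mathbf{b}}\lambda\ \le\ e+g+\sum_l(h_l+h'_l)\ \le\ \max_{\mathbf{b}}\lambda \tag{6}$$

If at most one switch equals one, then $\lambda=0$, and the same observation gives $e=0$. Because $e$ is additive in the switches, it vanishes identically.

From now on let $s=1$, and let all switches not mentioned be zero. With no other switch on, the middle of Equation 6 is identically zero. So $h_l$ does not depend on $v_l$ when $a_l=0$ and, being balanced, it vanishes. The same holds for $h'_l$. It follows that $g=0$ when all $\mathbf{d}_l=0$.

Write $h_l(v)$ and $h'_l(v)$ for these terms when their switches are on. They also depend on the three blocks $\mathbf{M}_{lc}$. Turning on $A_l$ or $A'_l$ alone shows that both lie in $[0,1]$. Turning on both with $v'_l=1-v_l$ makes $\lambda=1$, so that

$$h_l(v)+h'_l(1-v)=1$$

By balance, $h_l(\sigma_l)=0$ for some $\sigma_l\in\{0,1\}$. Then $h'_l(1-\sigma_l)=1$, so $h'_l(\sigma_l)=0$ by balance, and so $h_l(1-\sigma_l)=1$. Hence $h_l(v)=I(v\ne\sigma_l)$, where $\sigma_l$ is a function of the three blocks $\mathbf{M}_{lc}$.

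Next, turn on every $A_l$, and use one block $\mathbf{D}_l$ to select one of its functions $F(\mathbf{b})$. With $\delta$ denoting Hamming distance, Equation 6 becomes

$$\min_{\mathbf{b}}\big(F(\mathbf{b})+\delta(\mathbf{v},\mathbf{b})\big)\ \le\ g+\delta(\mathbf{v},\boldsymbol{\sigma})\ \le\ \max_{\mathbf{b}}\big(F(\mathbf{b})+\delta(\mathbf{v},\mathbf{b})\big)$$

We have $|F(\mathbf{b})-F(\boldsymbol{\sigma})|\le\delta(\mathbf{b},\boldsymbol{\sigma})$. Taking $\mathbf{v}=\boldsymbol{\sigma}$ gives $g\ge F(\boldsymbol{\sigma})$, and taking $\mathbf{v}$ to be the complement of $\boldsymbol{\sigma}$ gives $g\le F(\boldsymbol{\sigma})$. Thus, each of $\sigma_l$, $1-\sigma_l$, and $\sigma_l\sigma_{l'}$ for $l'\prec l$ is a sum of balanced terms, with no constant, for the subgraph of $H$ on the blocks $\mathbf{M}$. Such a sum takes a nonpositive value, so $\sigma_l$ is not constant.

Apply Lemma 3b to this subgraph. The nonzero terms of $\sigma_l$ belong to vertices no larger than $l$, and none of these terms involves two different blocks of $l$. Fixing all other inputs, we see that $\sigma_l$ is a sum of three functions, one for each block. Two nonconstant summands would give at least three values. So $\sigma_l$ depends on exactly one block, say $\mathbf{M}_{l,c(l)}$.

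Finally, suppose that $l'\prec l$ and $c(l)=c(l')=c$. By Lemma 3b, the nonzero terms of $\sigma_l\sigma_{l'}$ belong to $\mathbf{M}_{lc}$ or to vertices smaller than $l$. None of them involves both $\mathbf{M}_{lc}$ and $\mathbf{M}_{l'c}$, so $\sigma_l\sigma_{l'}$ is additive in these two blocks. But it takes the values $0,0,0,1$ on a $2\times2$ rectangle, a contradiction. Hence $c(\cdot)$ is a proper coloring. □

The reduction also applies when each block $\mathbf{M}_{lc}$ is a single binary input that is isolated in $G$. Then $H$ dominates $G$ for every $r$ if $\Gamma$ is 3-colorable, and for no $r$ otherwise. Thus, when irrelevant inputs are allowed, it is NP-hard even to decide dominance for binary inputs and all numbers of classes.

We have not determined whether dominance for a fixed number of classes lies in NP. For pruning a structure search, Theorem 2 gives every comparison that is valid on the strength of the graphs alone. Theorem 3 shows that, unless P = NP, no efficient rule finds all the additional comparisons that hold for a given number of classes.
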